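# Global Convergence of Curve Search Methods: The Exact Set of Possible Gradient Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Curve search methods are known to satisfy $\|g_k\|\to0$ under seven classical step rules, provided that the level set is bounded, the gradient is Lipschitz continuous, and the curves have gradient-related initial directions and leave their tangents uniformly slowly. We determine exactly which sequences $a_k=\|g_k\|$ occur under these hypotheses. In dimension one they are the summable sequences, and in dimension three or more the square summable ones. In the plane they are the square summable sequences for which $\sum a_k\varphi_k$ converges almost everywhere for every orthonormal system $\{\varphi_k\}$. This holds for each of the five rules with unrestricted step size. For the Armijo and limited exact rules, with a monotone bound on the curves, the only further restriction is that $a_{k+1}/a_k$ be bounded. The conditions on $\{a_k\}$ that depend on the dimension remain necessary for a wider class of curves with fading memory.

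## Keywords

Unconstrained Optimization, Curve Search Method, Global Convergence, Convergence Rate, Orthogonal Series

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ is continuously differentiable. Write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. A curve search method has the form

$$x_{k+1}=y_k(\alpha_k),\quad k=0,1,2,\dots, \tag{2}$$

where $y_k:[0,\infty)\to R^n$ is a $C^1$ curve with $y_k(0)=x_k$. Its initial direction $d_k=y_k'(0)$ is required to satisfy

$$g_k^Td_k\le-c\|g_k\|^2,\qquad \|d_k\|\le c_0\|g_k\| \tag{3}$$

for some constants $c,c_0>0$.

Xu, Tang and Shi [1, Corollary 3.1] proved that $\|g_k\|\to0$ for seven step rules under the hypotheses (H1), (H1') and (H2) recalled in Section 2. Donnini, Lapucci and Mansueto [2] treated Armijo searches along other families of curves. For parabolas with coefficients of size $O(\|g_k\|)$, they showed that $O(\epsilon^{-2})$ iterations suffice to reach $\|g_k\|<\epsilon$. Related methods appear in [3] [4].

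For line searches, Cartis, Gould and Toint [5] showed that the exponent 2 cannot be lowered. Gratton, Sim and Toint [6] refined the bound to $o(\epsilon^{-2})$ and asked whether more can be said for specific methods. The slowly convergent examples in [5] [6] have unbounded iterates, so they do not settle what happens on a bounded level set.

In this paper we replace the conclusion $\|g_k\|\to0$ of [1] by a complete description of the sequence $\{\|g_k\|\}$. Let $\mathcal S_n$ be the following class of positive sequences.

| Dimension | Condition for $a\in\mathcal S_n$ | Form for nonincreasing $a$ |
|---|---|---|
| $n=1$ | $\sum a_k<\infty$ | the same |
| $n=2$ | $\sum a_k^2<\infty$, and $\sum a_k\varphi_k$ converges a.e. for every orthonormal system | $\sum a_k^2\log^2(k+2)<\infty$ |
| $n\ge3$ | $\sum a_k^2<\infty$ | the same |

Theorem 3.2 shows that $\{\|g_k\|\}\in\mathcal S_n$ under (H1), (H1'), (3) and a condition weaker than (H2). Theorem 4.1 shows that every sequence in $\mathcal S_n$, monotone or not, is produced term by term by a run satisfying the hypotheses of [1]. Two of the seven rules also need $a_{k+1}/a_k$ to be bounded. Thus nothing further about the gradient norms can be deduced from those hypotheses. In the plane the answer depends on the order of the terms, and not only on their sizes.

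The question is modelled on the description of GMRES convergence curves by Greenbaum, Pták and Strakoš [7]. Siegel and Wojtowytsch [8] studied a related question for function values along convex gradient flows.

The proofs borrow several ideas. Building an objective by interpolation along prescribed iterates is the technique of [5] [6]. Our folded paths descend from the arcs of Whitney [9] and of Besicovitch and Schoenberg [10]. Lemma 3.1 is a quantitative statement of Morse–Sard type, in the line of [11]-[13]. See also the recent preprint [14] on sets of critical values; we claim no priority for that lemma taken by itself. The criterion for orthogonal series is due to Paszkiewicz [15] (see also Bednorz [16]), and the duality in Lemmas 2.3 and 2.4 goes back to Fernique's work on majorizing measures [17].

Section 2 describes the method and the classes $\mathcal S_n$. Section 3 proves global convergence. Section 4 proves the converse and derives rates. Section 5 treats some concrete curves, and Section 6 concludes.

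## 2. Curve Search Method

We use the following assumptions on $f$.

**(H1).** $f$ is continuously differentiable on $R^n$, and $L(x_0)=\{x\mid f(x)\le f(x_0)\}$ is bounded.

**(H1').** $g$ is Lipschitz continuous on an open bounded convex set $B\supset L(x_0)$.

**Definition 2.1.** A function $\gamma:[0,\infty)\to[0,\infty)$ is a forcing function if $\gamma(\alpha)\to0$ as $\alpha\to0$.

The first of the following conditions on the curves is that of [1]. Each is imposed for all $k$ and $\alpha$, with forcing functions independent of $k$.

**(H2).** $\|y_k(\alpha)-x_k\|\le\gamma_1(\alpha)$ and $\|y_k'(\alpha)-d_k\|\le\gamma_2(\alpha)\|d_k\|$.

**(H2\*).** For some $\theta\in(0,1)$,

$$\|y_k'(\alpha)-d_k\|\le\gamma(\alpha)W_k,\qquad W_k=\max_{0\le i\le k}\theta^{k-i}\|g_i\|.$$

**(H2°).** $\|y_k'(\alpha)-d_k\|\le\gamma(\alpha)$.

**Remark 1.** Under (H1) and (3), (H2) implies (H2\*), and (H2\*) implies (H2°). The curves need not stay in $B$.

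**Algorithm (A).**

Step 0. Choose $x_0$ and set $k:=0$.

Step 1. Stop if $g_k=0$.

Step 2. Choose a curve $y_k$ satisfying (3), choose $\alpha_k>0$ by one of the rules below, and define $x_{k+1}$ by (2).

Step 3. Set $k:=k+1$ and return to Step 1.

Fix $0<\sigma<1/2$, $\sigma<\beta<1$, $0<\rho<1$ and $L>0$. Put $\phi_k(\alpha)=f(y_k(\alpha))$ and $s_k=-g_k^Td_k/(L\|d_k\|^2)$. The sufficient decrease condition is

$$\phi_k(\alpha)-f_k\le\sigma\alpha\phi_k'(0). \tag{4}$$

**(a) Exact Rule.** $\alpha_k$ minimizes $\phi_k$ on $(0,\infty)$.

**(b) Approximate Exact Rule.** $\alpha_k$ is the first positive zero of $\phi_k'$.

**(c) Armijo Rule.** $\alpha_k$ is the largest of $s_k,\rho s_k,\rho^2s_k,\dots$ satisfying (4).

**(d) Limited Exact Rule.** $\alpha_k$ minimizes $\phi_k$ on $[0,s_k]$.

**(e) Goldstein Rule.** $\alpha_k$ satisfies (4) and $\phi_k(\alpha_k)-f_k\ge(1-\sigma)\alpha_k\phi_k'(0)$.

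**(f) Strong Wolfe Rule.** $\alpha_k$ satisfies (4) and $|\phi_k'(\alpha_k)|\le\beta|\phi_k'(0)|$.

**(g) Wolfe Rule.** $\alpha_k$ satisfies (4) and $\phi_k'(\alpha_k)\ge\beta\phi_k'(0)$.

In (g) we use the standard sign, as in [1, (18)]. A *run* is an infinite sequence generated by Algorithm (A); in particular, the steps are assumed to exist. Every run has decreasing values and stays in $L(x_0)$. The letter $C$ denotes positive constants that may change from line to line.

**Lemma 2.1.** Assume (H1). Let $K$ be a set of indices of a run such that

$$\|y_k'(\alpha)-d_k\|\le\gamma(\alpha)\|g_k\|,\quad k\in K,$$

for a forcing function $\gamma$. If (H1') holds, or if $\inf_{k\in K}\|g_k\|>0$, then there is $\eta>0$ such that

$$f_k-f_{k+1}\ge\eta\|g_k\|^2,\quad k\in K. \tag{5}$$

**Proof.** Let $\kappa=\frac12\min\{\sigma,1-\beta\}$. Choose $\tau>0$ with $\gamma\le\min\{1,\kappa c/2\}$ on $[0,\tau]$. For $k\in K$ and $\alpha\le\tau$ we have $\|y_k'(\alpha)\|\le(c_0+1)\|g_k\|$, and hence $\|y_k(\alpha)-x_k\|\le\tau(c_0+1)\|g_k\|$.

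The gradients are bounded on $L(x_0)$. After reducing $\tau$, we therefore have

$$\|g(y_k(\alpha))-g_k\|\le\frac{\kappa c}{2(c_0+1)}\|g_k\|.$$

This follows from (H1') in the first case, and from uniform continuity of $g$ near $L(x_0)$ in the second. Consequently

$$|\phi_k'(\alpha)-\phi_k'(0)|\le\|g(y_k(\alpha))-g_k\|\,\|y_k'(\alpha)\|+\|g_k\|\,\|y_k'(\alpha)-d_k\|\le\kappa|\phi_k'(0)|.$$

Thus, on $(0,\tau]$,

$$\phi_k'(\alpha)\le(1-\kappa)\phi_k'(0),\qquad \phi_k(\alpha)-f_k\le(1-\kappa)\alpha\phi_k'(0).$$

Every such $\alpha$ satisfies (4) and violates the second condition in (e), (f) and (g). These three rules therefore give $\alpha_k>\tau$, and (c) gives $\alpha_k\ge\min\{s_k,\rho\tau\}$. Rules (a), (b) and (d) give $f_{k+1}\le\phi_k(\min\{s_k,\tau\})$. In all cases

$$f_k-f_{k+1}\ge\sigma c\min\{s_k,\rho\tau\}\|g_k\|^2.$$

Since $s_k\ge c/(Lc_0^2)$, (5) follows. □

We next define the classes $\mathcal S_n$ in the form used in the proofs. For $j\ge0$, let $\mathcal D_j$ be the partition of $[0,\infty)$ into the intervals $[i4^{-j},(i+1)4^{-j})$.

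**Definition 2.2.** Let $a=\{a_k\}_{k\ge0}$ be positive and square summable, and put $t_k=\sum_{i<k}a_i^2$. For a vector of weights $\nu$, write $\nu(I)=\sum_{t_k\in I}\nu_k$. Define

$$\Gamma(a)=\sup_\nu\ \sum_{j\ge0}2^{-j}\sum_{I\in\mathcal D_j}\nu(I)^{1/2}, \tag{6}$$

where $\nu$ ranges over finitely supported probability vectors. Among positive sequences, set

$$\mathcal S_1=\ell^1,\qquad \mathcal S_2=\{a\in\ell^2\mid\Gamma(a)<\infty\},\qquad \mathcal S_n=\ell^2\quad(n\ge3).$$

Suppose that the indices are divided into classes $Q$, and that the numbers $t_k$, $k\in Q$, meet at most $N_Q$ intervals of $\mathcal D_j$. Subadditivity of the square root and the Cauchy–Schwarz inequality give

$$\sum_{I\in\mathcal D_j}\nu(I)^{1/2}\le\sum_Q\big(N_Q\,\nu(Q)\big)^{1/2},\qquad \nu(Q)=\sum_{k\in Q}\nu_k. \tag{7}$$

**Lemma 2.2.** Let $a\in\mathcal S_n$. Then $\mathcal S_n$ contains every positive sequence bounded termwise by $Ca$. It also contains the sequence $b_k=a_k+a_{k+1}$.

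**Proof.** Only $n=2$ needs proof. For the first assertion, apply (7) with the classes $\{k\mid t_k\in I\}$, $I\in\mathcal D_j$.

For the second, remove from these classes the indices with $a_k>2^{-j}$ and treat them as singletons. If $i<k$ remain in one class, then

$$\sum_{i\le l<k}b_l^2\le4(t_k-t_i)+2a_k^2\le6\cdot4^{-j}.$$

The singletons contribute at most $2\sum_ka_k\nu_k^{1/2}\le2\|a\|_2$ to the sum over $j$. Hence $\Gamma(b)\le\sqrt7\,\Gamma(a)+2\|a\|_2$. □

**Lemma 2.3.** Let $U_0,\dots,U_N$ be lower semicontinuous functions from the simplex of probability vectors on $\{0,\dots,N\}$ to $[0,\infty]$. Suppose that $\sum_{\mu_k>0}\mu_kU_k(\mu)\le C$ for every $\mu$. Then some $\mu$ satisfies $U_k(\mu)\le C$ for all $k$.

**Proof.** The sets $\{U_k\le C\}$ are closed, and each $\mu$ belongs to one of them with $\mu_k>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [18] says that such sets have a common point. □

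The theorem of Paszkiewicz [15] [16] states the following for positive $a\in\ell^2$. The series $\sum a_k\varphi_k$ converges almost everywhere for every orthonormal system if and only if there are summable weights $\mu_k\ge0$ with

$$\sup_k\int_0^1\mu\big([t_k-r^2,t_k+r^2]\big)^{-1/2}\,dr<\infty. \tag{8}$$

The next lemma therefore identifies $\mathcal S_2$ with the class described in Section 1.

**Lemma 2.4.** For positive $a\in\ell^2$, $\Gamma(a)<\infty$ if and only if (8) holds for some summable weights.

**Proof.** Let $I_j(k)$ be the interval of $\mathcal D_j$ containing $t_k$. Suppose that $\Gamma(a)<\infty$. By Lemma 2.3, for each $N$ there is a probability vector $\mu^N$ with

$$\sum_j2^{-j}\mu^N(I_j(k))^{-1/2}\le\Gamma(a),\quad k\le N.$$

Take a coordinatewise limit along a subsequence. For each $j$, exactly one interval of $\mathcal D_j$ contains infinitely many $t_k$. Add the weight $2^{-j}$ at one of these $t_k$, and call the resulting vector $\mu$. On every other interval of $\mathcal D_j$, the limit of $\mu^N(I)$ is at most $\mu(I)$. Fatou's lemma gives

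$$\sum_j2^{-j}\mu(I_j(k))^{-1/2}\le\Gamma(a)+\sum_j2^{-j/2}.$$

This implies (8), since $I_j(k)\subset[t_k-r^2,t_k+r^2]$ for $r\ge2^{-j}$.

Conversely, let $\mu$ have total weight one, and let $C_*$ be the supremum in (8). Write $I^*$ for the union of $I$ and its neighbours in $\mathcal D_j$. Then $\sum_j2^{-j}\mu(I_j(k)^*)^{-1/2}\le2C_*$ for all $k$. For every $I$ containing some $t_k$,

$$\nu(I)^{1/2}\le\tfrac32\nu(I)\mu(I^*)^{-1/2}+\tfrac16\mu(I^*)^{1/2}.$$

Let $\Gamma_J<\infty$ be the supremum (6) with the sum restricted to $j\le J$. It also bounds the corresponding sum for $\mu$, by approximation. Each interval lies in at most three sets $I^*$, so summation gives $\Gamma_J\le3C_*+\frac12\Gamma_J$. Hence $\Gamma(a)\le6C_*$. □

## 3. Global Convergence

We first note that convergence alone needs neither (H1') nor (H2).

**Theorem 3.1.** Assume (H1) and (H2°). Every run of Algorithm (A), with any of the rules (a)-(g), satisfies $\|g_k\|\to0$.

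**Proof.** For $\epsilon>0$, apply Lemma 2.1 to $K=\{k\mid\|g_k\|\ge\epsilon\}$ with the forcing function $\gamma/\epsilon$. Since $\{f_k\}$ is bounded below, (5) shows that $K$ is finite. □

The planar case of the main theorem rests on the following estimate.

**Lemma 3.1.** Let $F:R^2\to R$ have a 1-Lipschitz gradient, and suppose that $F(x)\to\infty$ as $\|x\|\to\infty$. For $I\in\mathcal D_j$ with $I\subset[0,1)$, put $\ell_I=2^{-j}$. Call $I$ *marked* if some $x$ satisfies $F(x)\in I$ and $\|\nabla F(x)\|\le\ell_I/4$. Then there is a constant $C$ such that every probability measure $\nu$ on $[0,1)$ satisfies

$$\sum_{I\text{ marked}}\ell_I\,\nu(I)^{1/2}\le C. \tag{9}$$

**Proof.** The function $v=\|\nabla F\|$ is 1-Lipschitz. Let $\chi$ equal 1 on $[0,1/2]$, vanish on $[1,\infty)$, and be affine in between. Define

$$u_I=\chi\!\left(\frac v{\ell_I}\right)\chi\!\left(\frac{\operatorname{dist}(F,I)}{\ell_I^2}\right),\qquad E(I)=\ell_I\int_{R^2}\|\nabla u_I\|\,dx.$$

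Each $u_I$ is Lipschitz and has compact support. Almost everywhere,

$$\ell_I\|\nabla u_I\|\le2\cdot\mathbf 1_{\{v\ge\ell_I/2\}}+2v/\ell_I\le6v/\ell_I.$$

Also $\nabla u_I=0$ almost everywhere outside the set $\{v<\ell_I,\ \operatorname{dist}(F,I)<\ell_I^2\}$. For given $x$ and $j$, at most three intervals satisfy the latter condition. Therefore

$$\sum_I\ell_I\|\nabla u_I\|\le18\sum_{j:\,2^{-j}>v}2^jv\le36\quad\text{a.e.} \tag{10}$$

Put $T(I)=\sum_{I'\subsetneq I}E(I')$ and $S(I)=T(I)+E(I)$. Thus $T(I)$ is the sum of $S$ over the four children of $I$. All the supports lie in one bounded set, so $S([0,1))<\infty$ by (10).

If $I'\subsetneq I$, then $u_I=1$ wherever $u_{I'}>0$. Writing $|\cdot|$ for area, we obtain from (10)

$$T(I)\le36\,|\{u_I=1\}|.$$

Suppose that $I$ is marked by $x$. On the disc of radius $\ell_I/4$ about $x$ we have $v\le\ell_I/2$ and $|F-F(x)|\le\ell_I^2/8$. Hence $u_I=1$ on that disc. The planar Sobolev inequality $\|u\|_{L^2}\le\|\nabla u\|_{L^1}$ now gives

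$$E(I)\ge\ell_I|\{u_I=1\}|^{1/2}\ge\tfrac1{12}\ell_I\big(T(I)^{1/2}+\ell_I\big).$$

It follows that

$$S(I)^{1/2}\ge T(I)^{1/2}+\ell_I/24\quad\text{for marked }I. \tag{11}$$

Fix $J$, and let $\Sigma(I)$ be the part of the sum (9) taken over subintervals of $I$ of level at most $J$. We show by downward induction on the level that

$$\Sigma(I)\le24\big(S(I)\nu(I)\big)^{1/2}.$$

If $I$ is unmarked or has level greater than $J$, then $\Sigma(I)=0$. Otherwise the induction hypothesis for the children, the Cauchy–Schwarz inequality and (11) give

$$\Sigma(I)\le\big(\ell_I+24T(I)^{1/2}\big)\nu(I)^{1/2}\le24\big(S(I)\nu(I)\big)^{1/2}.$$

Taking $I=[0,1)$ and letting $J\to\infty$ proves (9). □

**Theorem 3.2.** Assume (H1), (H1') and (H2\*). Every run of Algorithm (A), with any of the rules (a)-(g), satisfies

$$\{\|g_k\|\}\in\mathcal S_n.$$

**Proof.** Put $a_k=\|g_k\|$. Call $m$ *leading* if $W_m=a_m$. The index 0 is leading, and $W_k=\theta W_{k-1}$ when $k$ is not leading. For leading $m$, let $Q_m$ consist of $m$ and the subsequent indices before the next leading one. Then

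$$a_k\le\theta^{k-m}a_m,\quad k\in Q_m. \tag{12}$$

Lemma 2.1 gives (5) at the leading indices. Hence

$$\sum_{k\in Q_m}a_k^2\le Ca_m^2\le C(f_m-f_{m+1}). \tag{13}$$

Summation shows that $a\in\ell^2$, which settles the case $n\ge3$.

Let $n=1$. By (H1'), for all sufficiently small $\delta>0$, every $m$ and $0\le t\le\delta$,

$$f_m-2ta_m^2\le f(x_m-tg_m)\le f_m.$$

Take $2\delta<\eta$. For leading $m$, the segment from $x_m$ to $x_m-\delta g_m$ is then mapped by $f$ into $(f_{m+1},f_m]$. These segments are pairwise disjoint and lie in the bounded set $L(x_0)$. Their lengths $\delta a_m$ are therefore summable, and (12) gives $a\in\ell^1$.

Let $n=2$. Choose a smooth function $\zeta$ with compact support in $B$ that equals 1 near $L(x_0)$. For large $M$, the function

$$F=M^{-1}\big(\zeta f+(1-\zeta)\|x\|^2-\inf_kf_k\big)$$

satisfies the hypotheses of Lemma 3.1, and $F(x_k)\in[0,1)$ for all $k$. Let $\nu$ be a finitely supported probability vector. Let $\hat\nu$ be the measure that puts the mass $\nu(Q_m)$ at $F(x_m)$ for each leading $m$.

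Fix $j$, and call a leading index $m$ *small* if $a_m\le M2^{-j-2}$. In that case the interval of $\mathcal D_j$ containing $F(x_m)$ is marked. For each marked $I\in\mathcal D_j$, form a class from all $Q_m$ with $m$ small and $F(x_m)\in I$. By (13),

$$|t_m-t_{m'}|\le C|f_m-f_{m'}|,\qquad 0\le t_k-t_m\le Ca_m^2$$

for leading $m,m'$ and $k\in Q_m$. The numbers $t_k$ of such a class thus have diameter at most $C4^{-j}$, and meet at most $C$ intervals of $\mathcal D_j$.

Each remaining $Q_m$ is taken as a class by itself. By (12), its numbers $t_k$ with $k\ge m+p$ have diameter at most $C\theta^{2p}a_m^2$. They therefore meet, together with the first $p$ of them, at most

$$N_{m,j}=C\big(1+\log(2^{j+2}a_m/M)\big)$$

intervals, for a suitable choice of $p$. The sum of $2^{-j}N_{m,j}^{1/2}$ over the levels at which $m$ is not small is at most $Ca_m$. Now (7), (9) and the Cauchy–Schwarz inequality give

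$$\sum_j2^{-j}\sum_{I\in\mathcal D_j}\nu(I)^{1/2}\le C\sum_{I\text{ marked}}\ell_I\hat\nu(I)^{1/2}+C\sum_{m\text{ leading}}a_m\nu(Q_m)^{1/2}\le C+C\|a\|_2.$$

The bound is independent of $\nu$, so $\Gamma(a)<\infty$. □

## 4. Convergence Rate

We now show that every sequence allowed by Theorem 3.2 occurs. The main task is to fold a chain with prescribed link lengths into a bounded region while keeping its parts well separated.

A *block* is a nonempty finite set of consecutive indices. For a positive sequence $b$ and a block $K$, put

$$\Lambda(K)=\sum_{k\in K}b_k,\qquad D(K)=\Big(\sum_{k\in K}b_k^2\Big)^{1/2}.$$

**Lemma 4.1.** Let $m\in\{2,3\}$, $b\in\mathcal S_m$ and $\|b\|_2\le1$. There is $C_1\ge1$ with the following property. For every $N$, there is a probability vector $\mu$ on $\{0,\dots,N\}$ such that

$$\sum_{p=0}^q2^{p/m}D(K_p)\le C_1 \tag{14}$$

whenever $K_0\supset\dots\supset K_q$ are blocks in $\{0,\dots,N\}$ with $\mu(K_p)\le2^{-p}$.

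**Proof.** For $m=3$, take $\mu_k$ proportional to $b_k^2$. Then $D(K_p)\le2^{-p/2}$, and (14) follows.

Let $m=2$, and form $t_k$ from $b$. For a probability vector $\mu$ define

$$\omega_j(k)=\min\{\mu(K)\mid k\in K\subset\{0,\dots,N\},\ D(K)>2^{-j}\},\qquad U_k(\mu)=\sum_{j\ge1}2^{-j}\omega_j(k)^{-1/2}.$$

Here $K$ ranges over blocks, and an empty minimum is $+\infty$. The functions $U_k$ are lower semicontinuous.

Let $Q=\{i\le N\mid t_i\in I\}$, where $I\in\mathcal D_j$, and let $k\in Q$. A block containing $k$ but neither end of $Q$ has $D(K)<2^{-j}$. Hence

$$\omega_j(k)\ge\min\{\mu(Q\cap[0,k]),\ \mu(Q\cap[k,N])\}.$$

For positive numbers $z_i$ we have $\sum_iz_i(z_1+\dots+z_i)^{-1/2}\le2(\sum_iz_i)^{1/2}$. Applying this from both ends of $Q$ gives

$$\sum_{k\in Q,\ \mu_k>0}\mu_k\omega_j(k)^{-1/2}\le4\mu(Q)^{1/2}.$$

By Lemma 2.3, some $\mu$ satisfies $U_k(\mu)\le4\Gamma(b)$ for every $k\le N$.

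Now take $k\in K_q$. We have $D(K_p)\le\sum_{j\ge1:\,2^{-j}<D(K_p)}2^{-j}$, and $D(K_p)>2^{-j}$ implies $\omega_j(k)\le2^{-p}$. Therefore

$$\sum_p2^{p/2}D(K_p)\le\sum_{j\ge1}2^{-j}\sum_{p:\,D(K_p)>2^{-j}}2^{p/2}\le4U_k(\mu)\le16\Gamma(b).\qquad\square$$

Consider a polygonal path whose $k$-th edge runs from $x_k$ to $x_{k+1}$. For positions $P,P'$ on the path, let $\vartheta_k$ be the fraction of edge $k$ lying between them, and put

$$D(P,P')=\Big(\sum_k\vartheta_k^2b_k^2\Big)^{1/2}.$$

This satisfies the triangle inequality. Indeed, it is the $\ell^2$ distance between the vectors that record $b_k$ times the fraction of edge $k$ already traversed.

**Lemma 4.2.** For $b\in\mathcal S_n$ there is a bounded infinite polygonal path in $R^n$, with edges parallel to the axes, such that

$$b_k/C\le\|x_{k+1}-x_k\|\le Cb_k,\qquad \|P-P'\|\ge D(P,P')/C \tag{15}$$

for all $k$ and all positions $P,P'$.

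**Proof.** If $b\in\ell^1$, place the edges consecutively on a line. Otherwise $n\ge2$, and we work in $R^m$ with $m=\min\{n,3\}$. By scaling and Lemma 2.2, we may assume $\|b\|_2\le1$. Put

$$A=100C_1,\qquad w_p=A2^{-p/m}.$$

For each $N$ with $\sum_{k\le N}b_k\ge A$, we construct the edges $0,\dots,N$ inside $[0,A]^m$ so that

$$b_k/24\le\|x_{k+1}-x_k\|\le8b_k,\qquad \|P-P'\|_1\ge D(P,P')/24. \tag{16}$$

A diagonal subsequence as $N\to\infty$ then gives the lemma. Let $\mu$ be as in Lemma 4.1.

*The recursion.* A node of depth $p$ consists of a block $K$ with $\Lambda(K)\ge w_p$ and a box whose sides lie in $[w_p/4,2w_p]$. Its path will run inside the box, from the lower corner (all coordinates least) to the upper corner. Call the node *short* if $\Lambda(K)\le6w_p$, and *long* otherwise. Only long nodes are subdivided, and every long node will satisfy $\mu(K)\le2^{-p}$. The root is $\{0,\dots,N\}$ with the box $[0,A]^m$.

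By (14), along any branch of long nodes,

$$\sum_pD(K_p)/w_p\le1/100. \tag{17}$$

Thus $b_k\le w_p/100$ in a long node and $b_k\le w_p/50$ in a short node. For the root these bounds follow from $b_k\le1$.

To *lay* a group of consecutive indices on a segment means to divide the segment into edges proportional to their numbers $b_k$.

*Short nodes.* Divide $K$ into $m$ consecutive groups, each with $\Lambda\ge w_p/4$. This is possible because $\Lambda(K)\ge w_p$ and $b_k\le w_p/50$. Lay the groups on $m$ successive edges of the box leading from the lower corner to the upper corner. The first part of (16) holds for these edges.

*Long nodes.* Write $D=D(K)$, and let $i=1+(p\bmod m)$. Remove from the box the central slab of width $2D$ perpendicular to the $i$-th axis. This leaves a lower box and an upper box.

Without the slabs, cyclic halving would give sides in $[w_p/2,2w_p]$ at depth $p$. The present slab multiplies one side by a factor of at least $1-8D/w_p$. By (17), the product of these factors along a branch exceeds $1/2$. So the new boxes have admissible sides.

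Join the upper corner of the lower box to the lower corner of the upper box by a *connector* of $m+1$ segments:

1. Advance by $D$ in coordinate $i$.
2. Decrease each of the other coordinates in turn across the whole box.
3. Advance by $D$ in coordinate $i$.

Starting from an index $k_*$ specified below, lay successive groups on these segments. End the first and last groups as soon as $\Lambda\ge D$, and the other groups as soon as $\Lambda\ge w_p$. Since $b_k\le D\le w_p/100$, the first part of (16) holds for these edges. The connector uses a total of less than $3w_p$.

Let $k_1$ be the first index of $K$ whose predecessors in $K$ have $\Lambda\ge w_p$. Let $k_2$ be the last index for which the part of $K$ from $k_2$ onwards has $\Lambda\ge4w_p$. Then $k_1<k_2$. Choose a median $\bar k\in K$, so that the indices strictly on either side of it have weight at most $\mu(K)/2$. Let $k_*$ be the index of $[k_1,k_2]$ nearest to $\bar k$.

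The indices before the connector form a block $K'$, assigned to the lower box. Those after it form a block $K''$, assigned to the upper box. Both have $\Lambda\ge w_p\ge w_{p+1}$.

If $k_*\le\bar k$, then $\mu(K')\le\mu(K)/2$. Otherwise $k_*=k_1$ and $\Lambda(K')\le1.01w_p$, so this child is short. If $k_*\ge\bar k$, then $\mu(K'')\le\mu(K)/2$. Otherwise $k_*=k_2$ and $\Lambda(K'')\le4.01w_p\le6w_{p+1}$, so this child is short. All requirements on the children are met. The recursion ends because the blocks become strictly smaller.

*Separation.* The path of a short node and each connector are monotone in every coordinate. On them, the $\ell^1$ distance equals arc length, which is at least $D(P,P')/24$.

For a long node we use induction. It remains to consider a position in one child and a position outside that child. By symmetry, let $P$ belong to the lower child. If $P'$ lies beyond the first connector segment, their $i$-th coordinates differ by at least $D(K)\ge D(P,P')$. If $P'$ lies on that segment, let $V$ be the upper corner of the lower box. Then

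$$\|P-P'\|_1=\|P-V\|_1+\|V-P'\|_1\ge\frac{D(P,V)+D(V,P')}{24}\ge\frac{D(P,P')}{24}.$$

This proves (16). □

We shall use Whitney's extension theorem in the following form [19, Chapter VI, Theorem 4]. Suppose that bounded functions $F:X\to R$ and $G:X\to R^n$, where $X\subset R^n$, satisfy

$$\|G(P')-G(P)\|\le C\|P'-P\|,\qquad |F(P')-F(P)-G(P)^T(P'-P)|\le C\|P'-P\|^2 \tag{18}$$

for all $P,P'\in X$. Then there is a bounded $f$ with globally Lipschitz gradient such that $f=F$ and $\nabla f=G$ on $X$. The data extend to the closure of $X$ by continuity, so $X$ need not be closed. If $X$ is bounded, adding the squared distance to a ball containing $X$ makes $f$ satisfy (H1) and (H1') without changing the data.

**Theorem 4.1.** Let $a\in\mathcal S_n$, and let the parameters of the rules be given.

(i) There is a run with $d_k=-g_k$ and $\|g_k\|=a_k$ for all $k$, such that (H1), (H1') and (H2) hold, $\gamma_1$ and $\gamma_2$ are linear, and every step satisfies (a), (b), (e), (f) and (g).

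(ii) If $\sup_ka_{k+1}/a_k<\infty$, there is such a run for the rules (c) and (d).

(iii) For rule (e), there is such a run along the rays $y_k(\alpha)=x_k-\alpha g_k$.

**Proof.** Put $b_k=a_k+a_{k+1}$, and take the path given by Lemmas 2.2 and 4.2. Write $x_{k+1}-x_k=\lambda_ke_k$ with $\|e_k\|=1$. After a dilation we may assume $\lambda_k\ge b_k/L$. By (15) the path never doubles back, so $e_k^Te_{k+1}\in\{0,1\}$.

*The objective.* Set $G(x_k)=-a_ke_k$, and extend $G$ affinely along each edge. Let $F(P)$ be the line integral of $G$ along the path from $x_0$ to $P$. On edge $k$ we have $G^Te_k<0$, except possibly at its final point. The decrease along the edge satisfies

$$\tfrac12\lambda_ka_k\le\Delta_k:=F(x_k)-F(x_{k+1})\le\tfrac12\lambda_kb_k\le Cb_k^2. \tag{19}$$

In particular, $F$ and $G$ are bounded.

To check (18), let $P$ lie on edge $i$ and $P'$ on edge $k\ge i$, and write $D=D(P,P')$. Along a fraction $\vartheta$ of edge $l$, the vector $G$ changes by at most $\vartheta b_l$.

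If $k\le i+1$, the arc between $P$ and $P'$ has length at most $CD$, and $G$ varies on it by at most $2D$. Integration bounds the two left sides of (18) by $CD$ and $CD^2$.

If $k\ge i+2$, then $a_{i+1}\le b_{i+1}\le D$ and $a_k\le b_{k-1}\le D$. Thus $\|G\|\le2D$ on the two partial edges, whose lengths are at most $CD$. By (19), the full edges contribute at most $CD^2$ to $|F(P')-F(P)|$. Hence

$$\|G(P)\|\le2D,\qquad \|G(P')\|\le2D,\qquad |F(P')-F(P)|\le CD^2.$$

In both cases, (15) gives (18) for either order of the two points. Let $f$ be the resulting extension. Then $g_k=-a_ke_k$.

*The curves.* Put $h_k=\lambda_k/a_k$, so that $x_{k+1}=x_k-h_kg_k$. For (i) set $\alpha_k=2\Delta_k/a_k^2$, and for (ii) set $\alpha_k=1/L$. In both cases $h_k\ge1/L$, $\alpha_k\ge1/L$, and $h_k/\alpha_k$ is bounded. For (i) this follows from (19), which gives $\alpha_k\ge h_k$. For (ii) it follows from the bound on $a_{k+1}/a_k$.

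Let $\tau_k=\min\{h_k,\alpha_k\}$. Define $\psi_k(0)=0$ and

$$\psi_k'(\alpha)=\Big(1-\frac\alpha{\tau_k}\Big)_++\frac{\pi(h_k-\tau_k/2)}{2\alpha_k}\sin\frac{\pi\alpha}{\alpha_k},\quad 0\le\alpha\le\alpha_k,$$

with $\psi_k'=0$ for $\alpha>\alpha_k$. Then $\psi_k$ is $C^1$, $\psi_k'(0)=1$, $\psi_k'>0$ on $[0,\alpha_k)$, and $\psi_k(\alpha_k)=h_k$. Uniformly in $k$,

$$|\psi_k'(\alpha)|\le C,\qquad |\psi_k'(\alpha)-1|\le C\alpha.$$

The curves $y_k(\alpha)=x_k-\psi_k(\alpha)g_k$ therefore satisfy (H2) with linear forcing functions, and $y_k(\alpha_k)=x_{k+1}$.

*The rules.* We have $\phi_k'<0$ on $[0,\alpha_k)$, and $\phi_k$ is constant afterwards. Thus $\alpha_k$ satisfies (a), (b) and the curvature conditions in (f) and (g).

In case (i), $\phi_k(\alpha_k)-f_k=\frac12\alpha_k\phi_k'(0)$. This gives (4) and (e).

In case (ii), $\alpha_k=s_k$ satisfies (d). Also $\Delta_k\ge a_k^2/(2L)$ by (19), so the first trial step of (c) is accepted.

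*Rays.* For (iii), prescribe data only at the vertices:

$$G(x_k)=-a_ke_k,\qquad F(x_0)=0,\qquad F(x_{k+1})=F(x_k)-\tfrac12\lambda_ka_k.$$

For $i<k$ and $D=D(x_i,x_k)$, we have $a_i,a_k\le D$ and $|F(x_i)-F(x_k)|\le CD^2$. So (18) holds again. For the resulting extension, the step $\alpha_k=h_k$ along the ray reaches $x_{k+1}$ and decreases $f$ by $\frac12\alpha_ka_k^2$. It therefore satisfies (e). The rays satisfy (H2) because $a$ is bounded. □

**Corollary 4.1.** Fix $n$ and one of the seven rules. Consider all runs satisfying (H1), (H1'), (3) for some constants, and (H2) with $\gamma_2$ nondecreasing. The set of their sequences $\{\|g_k\|\}$ is exactly

- $\mathcal S_n$, for each of the rules (a), (b), (e), (f), (g);
- $\{a\in\mathcal S_n\mid\sup_ka_{k+1}/a_k<\infty\}$, for each of the rules (c), (d).

**Proof.** By Theorems 3.2 and 4.1, only the necessity of the ratio condition remains. For (c) and (d) we have $\alpha_k\le s_k\le\bar s:=1/(Lc)$. Hence

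$$\|x_{k+1}-x_k\|\le\bar s\,(1+\gamma_2(\bar s))\,c_0\|g_k\|,$$

and (H1') gives $\|g_{k+1}\|\le C\|g_k\|$. □

For nonincreasing positive $a$, the theorems of Rademacher–Menshov and Tandori [20] say that $\sum a_k\varphi_k$ converges almost everywhere for every orthonormal system if and only if $\sum a_k^2\log^2(k+2)<\infty$. This gives an explicit form of the result.

**Corollary 4.2.** For each of the seven rules, a nonincreasing positive sequence occurs in Corollary 4.1 if and only if

$$\sum a_k<\infty\ \ (n=1),\qquad \sum a_k^2\log^2(k+2)<\infty\ \ (n=2),\qquad \sum a_k^2<\infty\ \ (n\ge3).$$

Under the hypotheses of Theorem 3.2, $\min_{i\le k}\|g_i\|$ is respectively

$$o(k^{-1}),\qquad o\big(k^{-1/2}(\log k)^{-1}\big),\qquad o(k^{-1/2}).$$

**Proof.** The first assertion follows from Corollary 4.1, Lemma 2.4 and the theorems just quoted. For the second, the running minima are nonincreasing and belong to $\mathcal S_n$ by Lemma 2.2. Compare the last of them with the terms of the convergent series whose indices lie between $k/2$ and $k$. □

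**Remark 2.** Order matters in the plane. For nonincreasing $a$, Tandori [21] proved that all rearrangements of $\sum a_k\varphi_k$ converge almost everywhere for every orthonormal system if and only if

$$\sum_p\Big(\sum_{2^{2^p}<k\le2^{2^{p+1}}}a_k^2\log^2k\Big)^{1/2}<\infty.$$

Take a nonincreasing sequence with $a_k=k^{-1/2}(\log k)^{-3/2}(\log\log k)^{-1}$ for large $k$. It satisfies the planar condition of Corollary 4.2, but the $p$-th term of Tandori's series has order $1/p$. So this sequence occurs in the plane under every rule, while one of its rearrangements occurs under none.

## 5. Some Implementable Versions

### 5.1. Memory Gradient Curves

Consider curves of fixed degree,

$$y_k(\alpha)=x_k+\alpha d_k+\sum_{i=2}^q\alpha^iz_{k,i},$$

where $d_k$ satisfies (3). Let each $z_{k,i}$ be a linear combination, with uniformly bounded coefficients, of the gradients $g_k,\dots,g_{k-l}$ for a fixed $l$. Since $\|g_{k-j}\|\le\theta^{-l}W_k$ for $j\le l$, condition (H2\*) holds. Thus Theorem 3.2 applies under (H1) and (H1'). The factors $\|g_k\|$ attached to the memory terms in the examples of [1] are not needed.

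### 5.2. Heavy-Ball Curves

The curve proposed in [2] is

$$y_k(\alpha)=x_k+\alpha d_k+\alpha^2(p_k-d_k),\qquad p_k=-\xi g_k+\omega(x_k-x_{k-1}), \tag{20}$$

where $\xi>0$ and we take $x_{-1}=x_0$. The general complexity bound in [2, Proposition 8] assumes $\|p_k\|\le C\|g_k\|$. This assumption can be dropped when $\omega<1$.

**Corollary 5.1.** Assume (H1), (H1') and $0\le\omega<1$. Every run along the curves (20) with $\alpha_k\le1$ satisfies $\{\|g_k\|\}\in\mathcal S_n$, and has the rates in Corollary 4.2.

**Proof.** Since $\alpha_k\le1$,

$$\|x_{k+1}-x_k\|\le(c_0+\xi)\|g_k\|+\omega\|x_k-x_{k-1}\|.$$

For $\theta\in(\omega,1)$, iteration gives

$$\|x_k-x_{k-1}\|\le(c_0+\xi)\sum_{i<k}\omega^{k-1-i}\|g_i\|\le\frac{c_0+\xi}{\theta-\omega}W_k.$$

Therefore $\|y_k'(\alpha)-d_k\|=2\alpha\|p_k-d_k\|\le C\alpha W_k$, which is (H2\*). □

The condition $\alpha_k\le1$ is automatic for rules (c) and (d) when $L\ge1/c$. A fixed first trial step in $(0,1]$, as used in [2], is also allowed, because Lemma 2.1 uses only $\inf_ks_k>0$.

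**Remark 3.** In Theorem 3.2, (H2\*) cannot be replaced by (H2°). Take $n=1$, $f(x)=x^2/2$, $x_0=1$ and $y_k(\alpha)=x_k-\alpha x_k+\alpha^2$. Then (H2°) holds, and rule (a) gives $x_{k+1}=x_k-x_k^2/4$. Hence $|g_k|\sim4/k$, which is not summable.

## 6. Conclusions

Under the hypotheses of [1], with a monotone forcing function for rules (c) and (d), we have determined all possible sequences of gradient norms for each of the seven rules and in every dimension. The answer changes between dimensions one, two and three, and is the same in all higher dimensions. Membership in $\mathcal S_n$ persists for curves with fading memory. Convergence of the gradients to zero needs only (H1), (3) and (H2°).

In the converse results, the objective depends on the prescribed sequence. Except for the Goldstein rule, the construction also uses the freedom to vary the speed along a curve. We have not determined which sequences occur for exact or Wolfe searches restricted to the rays $x_k-\alpha g_k$.
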